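\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Spectral Edge and Iterative Solution of High-Contrast Problems for Random Packings of Disks and Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study diffusion in a box containing a random packing of equal, highly conducting disks or spheres, with no lower bound on the distances between them. The packings include the hard-sphere model at every activity. We prove that the mean spectral measure of the Laplace-preconditioned Schur complement gives $[0,t]$ a mass $O(t^4)$ in two dimensions and $O(t^3/\ln^2 t)$ in three, uniformly in the size of the box. Both orders are attained for linear boundary data in large boxes. For the undiscretized source-free problem with one contrast parameter, the root mean square residual of the preconditioned Lanczos method after $k$ steps is therefore $O(k^{-4})$ and $O(k^{-3}/\ln k)$, respectively, uniformly in the contrast and the size of the box. No iteration with uniformly bounded error polynomials has a better contrast-independent rate. We also show that the expansion of the mean effective conductivity in the inverse contrast holds to second order and fails at third order.
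\end{abstract}

\section{Introduction}

This paper deals with the diffusion equation
\begin{equation}\label{E:intro}
-\nabla\cdot[\sigma(x)\nabla u]=0,\qquad x\in\Omega\subset\mathbb{R}^d,\quad d\in\{2,3\},
\end{equation}
where $\sigma=1+1/\varepsilon$ in disjoint particles and $\sigma=1$ elsewhere. Following \cite{kuz09}, Gorb, Kurzanova and Kuznetsov \cite{gkk} rewrote such equations as saddle point problems that remain meaningful at $\varepsilon=0$. They showed that a block-diagonal preconditioner makes the convergence of the Lanczos method independent of the contrast, provided the distances between particles are comparable to their sizes; see also \cite{gkrk}. Their last experiment indicates deterioration as the particles approach each other, and they leave closely spaced particles open.

A large random packing always has closely spaced particles. In the hard-sphere model, for example, two neighbors have a gap below $\delta$ with probability of order $\delta$. Estimates based on the smallest eigenvalue of the preconditioned Schur complement $T$ thus degenerate as the sample grows. The relevant question is how much of the right-hand side is carried by the small eigenvalues. This is described by a spectral measure $\mu$ on $[0,1]$. For linear boundary data it is the measure in the Bergman representation of the effective conductivity \cite{berg,gp}. For such data and large samples we prove
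\begin{equation}\label{E:law}
\mu([0,t])\asymp t^4\quad(d=2),\qquad\qquad \mu([0,t])\asymp \frac{t^3}{\ln^2t}\quad(d=3)
\end{equation}
as $t\to0$, with constants independent of the sample size. The upper bounds hold for all boundary data. We assume neither diluteness nor decay of correlations.

It follows that the method of \cite{gkk}, applied without modification to the undiscretized problem, reaches a given mean square tolerance in a number of steps independent of the contrast and of the sample size. Its guaranteed rate is algebraic. It also follows that the effective conductivity has a singular term of order $\varepsilon^3\ln(1/\varepsilon)$ for disks and $\varepsilon^2/\ln(1/\varepsilon)$ for spheres.

For uniformly separated inclusions, $\mu$ vanishes near zero \cite{bruno}, and the solution has a convergent expansion in $\varepsilon$ \cite{ceg}. A similar extension property gives geometric convergence of Fourier-based solvers for porous media \cite{schn}. Without separation, finiteness of the effective coefficient at $\varepsilon=0$ is known under conditions on clusters \cite{gvgl,dg23}. In our terms this is $\int\tau^{-1}d\mu(\tau)<\infty$, which gives only $\mu([0,t])=o(t)$.

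The field between nearly touching conductors is classical \cite{kel,bo,bly} and underlies the network approximation \cite{bkn}. The spectrum of one such pair was studied in \cite{bt,schz,semi}. The closest predecessors of \eqref{E:law} known to us are the computations of the two-particle term of $\mu$ in the low-density expansion \cite{fj,dht}. For lattice models, exponentially small tails were predicted instead \cite{jl}. We know of no earlier determination of the order of $\mu([0,t])$ for an unseparated packing of positive density.

The main difficulty is that the particles interact at long range, while near contacts occur on all scales. We split $T^{-1}$ exactly into a sum over clusters and an interaction term that factors through an orthogonal projection. We then show that the interaction is negligible at the spectral edge, by removing one or two clusters from the packing. This step is related to the energy estimates for cluster expansions in \cite{dg16}.

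Chapter \ref{S:form} formulates the problem and the results, and Chapter \ref{S:proof} proves them. Chapter \ref{S:concl} contains conclusions. Estimates for a single cluster are proved in the Appendix.

\section{Problem Formulation and Main Results}\label{S:form}

Let $\Omega=(0,L)^d$, $d\in\{2,3\}$, $L>4$. A \emph{packing} is a finite set $\omega=\{x_i\}\subset(2,L-2)^d$ with $|x_i-x_l|>2$ for $i\ne l$. Its particles are the unit balls $\D^i=B(x_i,1)$, and $\chi$ is the indicator of their union. We solve \eqref{E:intro} with $\sigma=1+\chi/\varepsilon$ and $u-u_b\in H^1_0(\Omega)$. Here $u_b\in H^1(\Omega)$ is a deterministic nonconstant harmonic function, and we put $g=\nabla u_b$. The scalar product and norm of $L^2(\Omega)^d$ are $(\cdot,\cdot)$ and $\|\cdot\|$. A subscript restricts the domain of integration.

The packing is random. We assume that its law has a density $f$ with respect to the unit Poisson process, and that for some $0<z_0\le z<\infty$
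\begin{equation}\label{E:gibbs}
z_0f(\omega)\le f(\omega\cup\{x\})\le zf(\omega)\qquad\text{whenever $\omega\cup\{x\}$ is a packing.}
\end{equation}
The case $z_0=z$ is the hard-sphere model of activity $z$. Bounded pair interactions of finite range are also allowed. Unless indicated otherwise, positive constants $c,C$ and those implied by $\asymp$ depend only on $d,z_0,z$.

\subsection{The Saddle Point Problem and Its Preconditioning}

Let $X\subset L^2(\Omega)^d$ consist of the fields that are gradients in each particle and vanish outside the particles. The formulation of \cite{kuz09,gkk} seeks $w=u-u_b\in H^1_0(\Omega)$ and $j\in X$ such that
\[
(\nabla w,\nabla v)+(j,\nabla v)=0,\qquad (\nabla w,p)-\varepsilon(j,p)=-(g,p)
\]
for all $v\in H^1_0(\Omega)$ and $p\in X$. We allow $0\le\varepsilon\le1$. The preconditioner of \cite{gkk} consists of the Dirichlet Laplacian in $\Omega$ and the Neumann Laplacians in the particles, so it is the Riesz map of $H^1_0\times X$. If $\G$ is the orthogonal projection onto $\nabla H^1_0(\Omega)$, the preconditioned system reads
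\begin{equation}\label{E:saddle}
\mathcal A\begin{bmatrix}\nabla w\\ j\end{bmatrix}=\begin{bmatrix}0\\-\chi g\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}1&\G\\ \chi&-\varepsilon\end{bmatrix}.
\end{equation}
Elimination of $w$ gives
\begin{equation}\label{E:schur}
(T+\varepsilon)j=\chi g,\qquad \nabla u=g-\G j,\qquad T=\chi\G:X\to X.
\end{equation}
For each packing the map $\chi:\nabla H^1_0\to X$ is onto. Hence $0<T\le1$, and $S=T^{-1}$ is a bounded operator with
\begin{equation}\label{E:S}
(Sp,p)=\min\{\|\nabla v\|^2:\ v\in H^1_0(\Omega),\ \chi\nabla v=p\}.
\end{equation}

We consider two methods, both started from zero. The Lanczos method of minimized iterations minimizes the norm of the residual $r^k$ of \eqref{E:saddle} over the $k$th Krylov space. The Uzawa method of \cite{gkrk} is the conjugate gradient method for \eqref{E:schur}. Its iterates $j^k$ define $\nabla u^k=g-\G j^k$.

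\subsection{Main Results}\label{S:main}

Define the mean spectral measure by $\mu(J)=\|g\|^{-2}\,\EE\|\mathbf 1_J(T)\chi g\|^2$. For $0<t\le1$ put $\ell(t)=\ln(e/t)$ and
\[
\Theta(t)=t^4\quad\text{if }d=2,\qquad\qquad\Theta(t)=t^3/\ell(t)^2\quad\text{if }d=3.
\]

\begin{theorem}\label{T:main}
Assume \eqref{E:gibbs}.

\emph{(i)} For all $L$ and $u_b$, we have $\mu([0,t])\le C\Theta(t)$ for $0<t\le1$.

\emph{(ii)} If $u_b=\xi\cdot x$ with $|\xi|=1$, and $L\ge L_0(d,z_0,z)$, then $\mu([ct,t])\ge c\Theta(t)$ for $0<t\le c$.
\end{theorem}

Both bounds pass to every weak limit of $\mu$ as $L\to\infty$.

\begin{theorem}\label{T:iter}
Assume \eqref{E:gibbs}. For all $L$, $u_b$, $\varepsilon\in[0,1]$ and $k\ge1$, the Lanczos and Uzawa methods satisfy, respectively,
\begin{equation}\label{E:rates}
\EE\|r^{2k}\|^2\le C\Theta(k^{-2})\|g\|^2,\qquad
\EE\|\nabla(u-u^k)\|^2\le Ck^2\Theta(k^{-2})\|g\|^2 .
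\end{equation}
Conversely, in the setting of Theorem \ref{T:main}(ii), consider any iteration with $j-j^k=q(T+\varepsilon)j$. Here $q$ is a polynomial of degree at most $k$, possibly depending on the packing, with $q(0)=1$ and $|q|\le\Lambda$ on $[0,1]$ for a fixed $\Lambda$. If $\varepsilon\le c/(\Lambda k^2)$, then its residual $\chi g-(T+\varepsilon)j^k$ and its error satisfy the reverse inequalities, with a positive constant depending also on $\Lambda$.
\end{theorem}

Thus the root mean square error of the Uzawa method is $O(k^{-3})$ for disks and $O(k^{-2}/\ln k)$ for spheres. The Lanczos and conjugate gradient polynomials need not be bounded on $[0,1]$, and we do not claim the converse for these two methods.

\begin{theorem}\label{T:eff}
In the setting of Theorem \ref{T:main}(ii), let $\sigma^*(\varepsilon)=|\Omega|^{-1}\EE\int_\Omega\sigma|\nabla u|^2dx$. There are $a_0,a_1,a_2\in(0,C]$, independent of $\varepsilon$, such that for $0<\varepsilon\le c$
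\[
a_0-a_1\varepsilon+a_2\varepsilon^2-\sigma^*(\varepsilon)\asymp
\begin{cases}\varepsilon^3\,\ell(\varepsilon),&d=2,\\ \varepsilon^2/\ell(\varepsilon),&d=3.\end{cases}
\]
\end{theorem}

\subsection{Decomposition into Clusters}\label{S:clusters}

Theorem \ref{T:main} rests on five lemmas, which need some notation. Fix $\rho\le1/200$, small in terms of $z$ as specified in Section \ref{S:mom}. Two particles form a \emph{neck} $e=\{i,l\}$ if their gap $\delta_e=|x_i-x_l|-2$ is less than $2\rho$. Put $m_e=(x_i+x_l)/2$. By the parallelogram law, $m_e$ is at distance more than $1.7$ from all other centers, and at distance at least $1$ from all other such midpoints.

A \emph{cluster} $K$ is a connected component of the graph of necks. We write $n$ for its number of particles, $\delta$ for its smallest gap and $\delta'$ for its second smallest gap. A gap that does not exist is given the value $\rho$. The sets
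\[
K^+=\bigcup_{i\in K}B(x_i,1+\rho)\ \cup\ \bigcup_{e\subset K}B(m_e,1/4)
\]
are disjoint for different clusters. The function $\zeta_K=\min\{1,2\rho^{-1}\operatorname{dist}(\cdot,\mathbb R^d\setminus K^+)\}$ equals one on $B(x_i,1+\rho/2)$ and on $B(m_e,1/5)$. Let $\bar v$ be the mean of $v$ over $\{0<\zeta_K<1\}$, a set of measure at least $cn$. Chaining the Poincar\'e inequalities of the $O(n)$ balls that form $K^+$ gives $\|v-\bar v\|_{K^+}\le Cn\|\nabla v\|_{K^+}$. Therefore
\begin{equation}\label{E:cut}
J_Kv:=\nabla\big(\zeta_K(v-\bar v)\big)\quad\text{satisfies}\quad\|J_Kv\|\le Cn\|\nabla v\|_{K^+}.
\end{equation}

For $p\in X$, let $U_Kp$ minimize $\|\nabla v\|_{K^+}$ among $v\in H^1(K^+)$ with $\bar v=0$ and $\nabla v=p$ in the particles of $K$. On the part of $X$ supported in $K$, define a symmetric operator $N_K\ge1$ and an operator $V_K$ by
\[
(N_Kp,p)=\|\nabla U_Kp\|_{K^+}^2,\qquad V_Kp=\mathbf 1_{K^+}\nabla\big((\zeta_K-1)U_Kp\big).
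\]
Set $N=\bigoplus N_K$ and $V=\bigoplus V_K$. Let $\W^\omega$ be the space of gradients of those functions in $H^1_0(\Omega)$ that are constant on each particle. Let $\Pi=\Pi^\omega$ be the orthogonal projection onto $(\W^\omega)^\perp$. Finally, $j_0=S\chi g$ and $E=E^\omega=g-\G j_0$ denote $j$ and $\nabla u$ at $\varepsilon=0$.

\begin{lemma}\label{L:split}
We have $S=N+V^*\Pi V$, $\ j_0=-V^*E$, and $V_K^*V_K\le Cn^2N_K$.
\end{lemma}

\begin{lemma}\label{L:upper}
If $d=3$, then $\|N_K\|\le C\delta^{-1/2}$ and $\|V_K\|^2\le Cn^5\delta^{-1/2}\ell(\delta)^{-2}$. If $d=2$, then
\[
\|N_K\|\le C\delta^{-1/2}\ell(\delta'),\qquad\|V_K\|^2\le Cn^5\ell(\delta),\qquad\|N_K^{1/2}V_K^*\|^2\le Cn^5\delta^{-1/2}\ell(\delta')^2.
\]
\end{lemma}

For a neck $e=\{i,l\}$, let $\theta_e$ be harmonic outside the two particles, equal to $-1/2$ on $\D^i$ and $1/2$ on $\D^l$, and vanish at infinity. It vanishes on the bisecting hyperplane. A point $x\in\partial\D^i$ is at distance comparable to $\delta_e+|x-m_e|^2$ from that hyperplane. The boundary gradient estimate and Hopf's lemma at this scale give the classical bounds (cf.\ \cite{kel,bly})
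\begin{equation}\label{E:theta}
\partial_\nu\theta_e\asymp\frac1{\delta_e+|x-m_e|^2}\ \text{ on }\partial\D^i,\qquad
\kappa_e:=\int_{\partial\D^i}\partial_\nu\theta_e\asymp\begin{cases}\delta_e^{-1/2},&d=2,\\ \ell(\delta_e),&d=3,\end{cases}
\end{equation}
where $\nu$ points out of the particle. If a function $\varphi$ takes the constant values $\varphi_i,\varphi_l$ on the two particles, we call $\kappa_e(\varphi_l-\varphi_i)$ its \emph{current} through $e$. A \emph{pair} is a cluster with $n=2$, and $I_K$ is the current of $u|_{\varepsilon=0}$ through its neck.

\begin{lemma}\label{L:pair}
For every $\eta>0$ there is $c_\eta>0$ such that each pair with $\delta\le c_\eta$ and $|I_K|\ge\eta\|E\|_{K^+}$ satisfies $\|N_K^2j_0\|^2\ge c_\eta I_K^2\,\delta^{-4}\Theta(\sqrt\delta)$.
\end{lemma}

\begin{lemma}\label{L:current}
In the setting of Theorem \ref{T:main}(ii), there is $\eta=\eta(d,z_0,z)>0$ such that $\EE\sum I_K^2\ge ct^2|\Omega|$ for $0<t\le c$. The sum is over the pairs with $t^2\le\delta\le2t^2$ and $|I_K|\ge\eta\|E\|_{K^+}$.
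\end{lemma}

The spectral edge is detected by a second difference of resolvents,
\[
\psi(s)=1-\frac2{1+s}+\frac1{1+2s}=\frac{2s^2}{(1+s)(1+2s)}\asymp\min\{1,s^2\}.
\]

\begin{lemma}\label{L:compare}
As $t\to0$, uniformly in $L$ and $u_b$,
\[
\EE\|\psi(tN)j_0\|^2\le Ct^{-2}\Theta(t)\|g\|^2,\qquad
\EE\|\psi(tS)j_0-\psi(tN)j_0\|^2=o\big(t^{-2}\Theta(t)\big)\|g\|^2 .
\]
\end{lemma}

\section{Proofs of Statements in Chapter \ref{S:form}}\label{S:proof}

Lemmas \ref{L:upper} and \ref{L:pair} are deterministic and are proved in the Appendix.

\subsection{Proof of Lemma \ref{L:split}}

Let $\Phi=\sum_K\mathbf 1_{K^+}\nabla U_Kp$. By minimality, $\Phi$ is orthogonal on each $K^+$ to the gradient of any function that is constant on the particles. In particular, $\Phi$ is orthogonal to $\W^\omega$, to $Vp$ and to $E$. The field $\Phi+Vp=\nabla\sum_K\zeta_KU_Kp$ is admissible in \eqref{E:S}, and the other admissible fields differ from it by elements of $\W^\omega$. Hence
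\[
(Sp,p)=\|\Pi(\Phi+Vp)\|^2=\|\Phi\|^2+\|\Pi Vp\|^2 .
\]
Since $g\perp\nabla H^1_0$, we also have
\[
(j_0,p)=(\G j_0,\Phi+Vp)=-(E,\Phi+Vp)=-(E,Vp).
\]
The last assertion follows from \eqref{E:cut}. \hfill$\Box$

\subsection{Removal of Clusters}\label{S:mom}

Let $\mathcal U^\omega$ be the set of gradients of those functions in $u_b+H^1_0$ that are constant on each particle. It is an affine space parallel to $\W^\omega$, and $E^\omega$ is its unique element orthogonal to $\W^\omega$. Consequently,
\begin{equation}\label{E:nearest}
\|E^\omega-F\|=\operatorname{dist}(F,\mathcal U^\omega)\qquad\text{for every }F\perp\W^\omega.
\end{equation}
Let $\omega'$ be obtained from $\omega$ by removing some clusters. Then, with sums over the removed clusters,
\begin{equation}\label{E:insert}
\|E^\omega-E^{\omega'}\|^2\le C\min\Big\{\sum n^2\|E^{\omega'}\|_{K^+}^2,\ \sum n^2\|E^{\omega}\|_{K^+}^2\Big\}.
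\end{equation}
Indeed, if $E^{\omega'}=\nabla u'$, then $E^{\omega'}-\sum J_Ku'\in\mathcal U^\omega$, and \eqref{E:nearest} gives the first bound. For the second, write $E^\omega-E^{\omega'}=\nabla v\in\W^{\omega'}$. Then $\nabla v-\sum J_Kv\in\W^\omega$, so $\|\nabla v\|^2=(E^\omega,\nabla v)=(E^\omega,\sum J_Kv)$. The proof of the first bound, applied to the affine space $F+\W^\omega$, also gives
\begin{equation}\label{E:insertPi}
\|\Pi^\omega F\|_{K^+}\le Cn\|\Pi^{\omega\setminus K}F\|_{K^+}\qquad\text{if }F=0\text{ on }K^+.
\end{equation}

The multivariate Mecke formula \cite[Ch.~4]{lp} and \eqref{E:gibbs} imply, for $H\ge0$,
\begin{equation}\label{E:mecke}
\EE\sum_{K\subset\omega,\ |K|=n}H(K,\omega\setminus K)\le\frac{z^n}{n!}\int\EE\big[H(K,\omega)\,\mathbf 1_{\{\omega\cup K\text{ is a packing}\}}\big]\,dx_1\cdots dx_n,
\end{equation}
where $K=\{x_1,\dots,x_n\}$ on the right. The reverse inequality holds with $z_0$ in place of $z$. For a translation invariant function $\alpha\ge0$ of a cluster, put
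\[
\av\alpha=\sum_{n\ge1}\frac{n^3z^n}{n!}\int\alpha(\{0,x_2,\dots,x_n\})\,dx_2\cdots dx_n,
\]
the integral being over the configurations that form one cluster. If $\rho$ is small in terms of $z$, then for all $b\ge0$ and all functions $h\ge0$
\begin{equation}\label{E:tree}
\av{n^b\,\ell(\delta')^b\,h(\delta)}\le C_b\Big(h(\rho)+\int_0^{2\rho}h(s)\,ds\Big).
\end{equation}
To see this, note that the two narrowest necks belong to a spanning tree of the cluster. There are $n^{n-2}$ trees and at most $n^2$ choices of these two edges. Integrate over the relative positions along the tree. The two chosen edges contribute $C\int h$ and $C\int\ell^b$, and each other edge contributes at most $C_d\rho$. The series converges if $C_d\,e\rho z<1$. The term $h(\rho)$ accounts for $n=1$.

The next lemma bounds the field near a cluster as if the two were independent.

\begin{lemma}\label{L:moments}
Let $\alpha,\beta\ge0$ be translation invariant. Let $Y=Y^\omega=\bigoplus Y_K$, where $Y_K$ is an operator on $L^2(K^+)^d$ that depends only on $K$ and has norm at most $\beta(K)$. Then $\EE\|E\|^2\le C\|g\|^2$, and
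\begin{align}
\EE\sum_K\alpha(K)\|E\|_{K^+}^2&\le C\av\alpha\|g\|^2,\label{E:one}\\
\EE\sum_K\alpha(K)\|\Pi YE\|_{K^+}^2&\le C\big(\av{\alpha\beta^2}+\av\alpha\av{\beta^2}\big)\|g\|^2.\label{E:two}
\end{align}
\end{lemma}

\begin{proof}
The integral of $\|F\|^2_{K^+}$ over all translates of $K$ is at most $Cn\|F\|^2$. By \eqref{E:mecke}, every field $F^\omega$ therefore satisfies
\begin{equation}\label{E:shift}
\EE\sum_K\alpha(K)\,n^2\|F^{\omega\setminus K}\|_{K^+}^2\le C\av\alpha\,\EE\|F^\omega\|^2 .
\end{equation}
The bound on $\EE\|E\|^2$ follows from \eqref{E:insert} with $\omega'=\emptyset$ and \eqref{E:shift} with $F=g$. Taking $\omega'=\omega\setminus K$ and $F=E$ then gives \eqref{E:one}.

For \eqref{E:two}, let $\omega'=\omega\setminus K$ and write
\[
\Pi^\omega Y^\omega E^\omega=\Pi^\omega Y_KE^\omega+\Pi^\omega Y^{\omega'}E^{\omega'}+\Pi^\omega Y^{\omega'}(E^\omega-E^{\omega'}).
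\]
By \eqref{E:one}, the first term contributes at most $C\av{\alpha\beta^2}\|g\|^2$. By \eqref{E:insertPi}, \eqref{E:shift} and \eqref{E:one}, the second contributes at most $C\av\alpha\,\EE\|YE\|^2\le C\av\alpha\av{\beta^2}\|g\|^2$. The third contributes at most a constant times
\begin{equation}\label{E:double}
\EE\sum_{K\ne K'}\alpha(K)\beta(K')^2\,\|E^\omega-E^{\omega\setminus K}\|_{K'^+}^2 .
\end{equation}
Let $\omega''=\omega\setminus(K\cup K')$ and $\nabla v=E^{\omega''\cup K}-E^{\omega''}$, and define $\nabla v'$ in the same way from $K'$. The field $F=E^{\omega''}+\nabla v+\nabla v'$ is orthogonal to $\W^\omega$, and $F-J_Kv'-J_{K'}v\in\mathcal U^\omega$. Since $E^\omega-E^{\omega\setminus K}=(E^\omega-F)+\nabla v$, formulas \eqref{E:nearest} and \eqref{E:cut} give
\[
\|E^\omega-E^{\omega\setminus K}\|_{K'^+}\le Cn'\|\nabla v\|_{K'^+}+Cn\|\nabla v'\|_{K^+},\qquad n'=|K'|.
\]
Insert this into \eqref{E:double} and apply \eqref{E:mecke} to both clusters. For given $\omega''$, the function $v$ does not depend on $K'$. Integrating the square of the first term over the translates of $K'$ thus gives at most
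\[
Cn'^3\|\nabla v\|^2\le Cn'^3n^2\|E^{\omega''}\|_{K^+}^2 .
\]
Integrating next over the translates of $K$ gives $Cn'^3n^3\|E^{\omega''}\|^2$. The second term is integrated in the opposite order. Hence \eqref{E:double} is at most $C\av\alpha\av{\beta^2}\|g\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{L:compare}}

Normalize $\|g\|=1$. Since $j_0=-V^*E$, estimate \eqref{E:one} bounds $\EE\|\psi(tN)j_0\|^2$ by $C\av{\|\psi(tN_K)V_K^*\|^2}$. Use $\psi(s)^2\le Cs\min\{1,s^3\}$ if $d=2$ and $\psi(s)^2\le C\min\{1,s^4\}$ if $d=3$. Lemma \ref{L:upper} and \eqref{E:tree} then give, apart from a term $Ct^4$, the respective bounds
\[
C\int_0^1t\,\delta^{-1/2}\min\{1,t^3\delta^{-3/2}\}\,d\delta\le Ct^2,\qquad
C\int_0^1\frac{\min\{1,t^4\delta^{-2}\}}{\delta^{1/2}\ell(\delta)^2}\,d\delta\le\frac{Ct}{\ell(t)^2}.
\]
This proves the first assertion.

Put $R_t=(1+tS)^{-1}$ and $Z_t=tV(1+tN)^{-1}V^*=\bigoplus Z_{t,K}$. By Lemma \ref{L:split} and the resolvent identity, $R_tj_0-(1+tN)^{-1}j_0=R_tV^*\Pi Z_tE$. Therefore
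\begin{equation}\label{E:diff}
\psi(tS)j_0-\psi(tN)j_0=R_{2t}V^*\Pi Z_{2t}E-2R_tV^*\Pi Z_tE.
\end{equation}

\noindent{\bf I. Three dimensions.} Since $R_t^2\le R_t\le(1+tN)^{-1}$, we have $\|R_tV^*F\|^2\le t^{-1}(Z_tF,F)$. By Lemmas \ref{L:split} and \ref{L:upper},
\[
\beta(K):=\|Z_{t,K}\|\le\min\{Cn^2,\,t\|V_K\|^2\}\le Cn^5\min\{1,\,t\delta^{-1/2}\ell(\delta)^{-2}\}.
\]
The two entries of the last minimum are comparable at $\delta\asymp t^2\ell(t)^{-4}$. So \eqref{E:tree} yields $\av\beta\le Ct$, $\av{\beta^2}\le Ct^2$ and $\av{\beta^3}\le Ct^2\ell(t)^{-4}$. Now \eqref{E:two} with $\alpha=\beta$ gives
\[
\EE\|R_tV^*\Pi Z_tE\|^2\le Ct\,\ell(t)^{-4}=o\big(t^{-2}\Theta(t)\big).
\]
The same holds with $2t$ in place of $t$.

\medskip
\noindent{\bf II. Two dimensions.} Here we use the cancellation in \eqref{E:diff}, whose right-hand side equals
\begin{equation}\label{E:diff2}
R_{2t}V^*\Pi(Z_{2t}-2Z_t)E+2(R_{2t}-R_t)V^*\Pi Z_tE.
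\end{equation}
Let $\gamma(K)=\|V_K\|^2$ and $\vartheta(K)=\min\{1,tn^2\|N_K\|\}$. Since $|(1+2s)^{-1}-(1+s)^{-1}|\le\min\{1,s\}$, we have $\|Z_{2t,K}-2Z_{t,K}\|\le2t\gamma\vartheta$. Also $\|Z_{t,K}\|\le t\gamma$.

Split any $p\in X$ as $p'+p''$, where $p'$ is the part on the clusters with $\vartheta=1$. Lemma \ref{L:split} gives $S\le C\bigoplus n^2N_K$, so
\[
\|(R_{2t}-R_t)p\|^2\le2\|p'\|^2+2t(Sp'',p'')\le C\sum_K\vartheta(K)\|p\|_{K^+}^2 .
\]
By \eqref{E:two}, the mean square of \eqref{E:diff2} is thus at most
\[
Ct^2\big(\av{\gamma^3\vartheta}+\av\gamma\av{\gamma^2\vartheta}+\av{\gamma\vartheta}\av{\gamma^2}\big).
\]
All $\av{\gamma^b}$ are finite by Lemma \ref{L:upper} and \eqref{E:tree}, and $\vartheta\to0$ for each cluster. By dominated convergence the bound is $o(t^2)$. It involves neither $L$ nor $u_b$. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:current}}

We must exclude the possibility that the surrounding particles screen the pairs. Let $R_0\ge8$ be a constant chosen below. Call a point $x$ \emph{exposed} for $\omega$ if $B(x,R_0)$ lies in $\Omega$, meets no particle, and
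\[
\sup_{B(x,4)}|E^\omega|\le4|E^\omega(x)|.
\]

\noindent{\bf I. A pair inserted at an exposed point carries a current.} Let $x$ be exposed and $e_0=|E^\omega(x)|$. Insert a pair $K=\{x_1,x_2\}$ with midpoint $x$, gap $\delta<2\rho$ and unit axis $\mathbf a$ directed from $x_1$ to $x_2$. Let $u'$ and $u$ be the potentials at $\varepsilon=0$ before and after the insertion. By \eqref{E:insert}, both $\|\nabla(u-u')\|$ and $\|\nabla u\|_{K^+}$ are at most $Ce_0$.

In $B(x,R_0)$, the distribution $\Delta(u-u')$ is a charge on the two spheres, with total zero on each. Let $w_1$ be the decaying function on $\mathbb R^d$ with this Laplacian. Testing the charge with functions from which a constant has been subtracted, cut off to $B(x,4)$, shows that $\|\nabla w_1\|_{\mathbb R^d}\le Ce_0$. The function $w_2=u-u'-w_1$ is harmonic in $B(x,R_0)$. Hence $|\nabla w_2|\le Ce_0R_0^{-d/2}$ in $B(x,3)$.

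Green's formula outside the pair gives $\int w_1\partial_\nu\theta_e=\int\theta_e\partial_\nu w_1=0$, the integrals being over both spheres. Also $\int u\,\partial_\nu\theta_e=-I_K$. If $y^*$ is the reflection of $y$ in the bisecting hyperplane, we obtain
\[
I_K=\int_{\partial\D^1}\big[(u'+w_2)(y^*)-(u'+w_2)(y)\big]\,\partial_\nu\theta_e(y)\,dy .
\]
By \eqref{E:theta}, $|y^*-y|\,\partial_\nu\theta_e(y)\asymp1$. So $|I_K|\le Ce_0$, and $w_2$ contributes $O(e_0R_0^{-d/2})$.

Expand $u'$ about $x$ into homogeneous harmonic polynomials $H_m$. By axial symmetry, $H_m$ contributes a multiple of $H_m(\mathbf a)$. For $m=1$ the factor is $b_1=\int|y^*-y|\,\partial_\nu\theta_e\asymp1$. By orthogonality of spherical harmonics, the average of $I_K\mathbf a$ over all directions is
\[
d^{-1}b_1E^\omega(x)+O(e_0R_0^{-d/2}).
\]
Fix $R_0$ large. Then $|I_K|\ge ce_0\ge\eta\|\nabla u\|_{K^+}$ on a set of directions of measure at least $c$. The reverse form of \eqref{E:mecke}, in the variables $(x,\mathbf a,\delta)$, now gives
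\begin{equation}\label{E:exposed}
\EE\sum I_K^2\ge ct^2\,\EE\int_\Omega|E^\omega(x)|^2\mathbf 1_{\{x\text{ exposed}\}}\,dx .
\end{equation}

\noindent{\bf II. Exposed points carry a fixed share of the energy.} Extend $E$ by zero. Let $a(y)$ and $a^+(y)$ be its root mean squares over $B(y,R)$ and $B(y,3R)$. Since $\int E\cdot\xi=|\Omega|$, we have $\int a\,dy\ge|\Omega|$. By Lemma \ref{L:moments}, $\EE\int(a^2+(a^+)^2)\,dy\le C|\Omega|$. Put $n_0=R^{1/10}$, and call $(\omega,y)$ \emph{good} if
\begin{itemize}
\item[(a)] $B(y,4R)\subset\Omega$, $a^+(y)\le M$, and all clusters meeting $B(y,2R)$ have $n\le n_0$;
\item[(b)] $a(y)\ge1/2$.
\end{itemize}
Among the $(\omega,y)$ with $\operatorname{dist}(y,\Omega)<R$, those violating (a) have measure at most
\[
C\big(R/L+M^{-2}+R^d\av{\mathbf 1_{n>n_0}}\big)|\Omega|,\qquad L\ge R.
\]
The last term in parentheses tends to zero as $R\to\infty$, by \eqref{E:tree}. Choose $M$, then $R$, then $L_0$ large. By the Cauchy--Schwarz inequality, this set contributes at most $|\Omega|/4$ to $\EE\int a\,dy$. The remaining points violating (b) contribute at most $|\Omega|/2$. So the good set has measure at least $c|\Omega|$.

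Fix a good $(\omega,y)$. For $0\le i\le\sqrt R$ put $r_i=R+i\sqrt R$, and let $\omega_i$ be $\omega$ without the clusters that meet $B(y,r_i)$. Write $E_i=E^{\omega_i}$. By \eqref{E:insert}, $\|E-E_i\|\le CMn_0R^{d/2}$. The increment $E_i-E_{i-1}$ lies in $\W^{\omega_i}\ominus\W^{\omega_{i-1}}$, so the increments are mutually orthogonal. Hence some $i\ge1$ has
\[
\|E_i-E_{i-1}\|\le CMn_0R^{d/2-1/4}.
\]
The ball $B'=B(y,r_{i-1}+\sqrt R/4)$ contains $K^+$ for all clusters removed in $\omega_{i-1}$. So (b) and the other bound in \eqref{E:insert} give
\[
cR^{d/2}\le\|E\|_{B'}\le Cn_0\|E_{i-1}\|_{B'}.
\]
The constants here do not depend on $R$, and $n_0^2=o(R^{1/4})$. For large $R$ we conclude that $\sup_{B'}|E_i|\ge c/n_0$.

Let $P(r)=\sup_{B(y,r)}|E_i|$. The field $E_i$ is harmonic in $B(y,r_i)$, with norm at most $CMn_0R^{d/2}$ there. Thus $P(r_{i-1}+\sqrt R/2)\le R^{2d}$. For large $R$, the function $P$ cannot double at each step of length $5$ over an interval of length $\sqrt R/4$. So there is $r\le r_{i-1}+\sqrt R/2$ with $P(r)\ge c/n_0$ and $P(r+5)\le2P(r)$. By the interior gradient estimate, $|E_i|\ge P(r)/2$ within distance $c$ of a point where $P(r)$ is attained. All these points are exposed for $\omega_i$ if $\sqrt R\ge4R_0$.

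Now fix $R$, and let $H(\omega,y)$ be the integral of $|E^\omega|^2$ over the exposed points of $B(y,3R)$. We have shown that $H(\omega_i,y)\ge c$. Summing \eqref{E:mecke} over $n$ gives
\[
c\,\mathbb P\{(\omega,y)\text{ is good}\}\le\EE\sum_{\omega'\subset\omega\cap B(y,3R)}H(\omega\setminus\omega',y)\le e^{z|B(0,3R)|}\,\EE H(\omega,y).
\]
Integration in $y$ shows that the expectation on the right of \eqref{E:exposed} is at least $c|\Omega|$. \hfill$\Box$

\subsection{Proofs of the Theorems}

We repeatedly sum over dyadic intervals. For this we use $\Theta(t/M)\le M^{-3}\Theta(t)$ for $M\ge1$, and $\Theta(Mt)\le CM^4\Theta(t)$ for $1\le M\le1/t$.

\begin{proof}[Proof of Theorem \ref{T:main}]
Since $j_0=T^{-1}\chi g$,
\[
\Psi(t):=\|g\|^{-2}\,\EE\|\psi(tS)j_0\|^2=\int\psi(t/\tau)^2\,\tau^{-2}\,d\mu(\tau)\ge ct^{-2}\mu([0,t]).
\]
Lemma \ref{L:compare} gives (i) for small $t$. For the other $t$, use $\mu([0,1])\le1$.

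For the pairs in Lemma \ref{L:current} we have $t\|N_K\|\le C$. Lemma \ref{L:pair} therefore gives, for small $t$,
\[
\|\psi(tN_K)j_0\|^2\ge ct^4\|N_K^2j_0\|^2\ge cI_K^2\,t^{-4}\Theta(t).
\]
By Lemmas \ref{L:current} and \ref{L:compare}, $\Psi(t)\ge ct^{-2}\Theta(t)$ for small $t$. By (i), the ranges $\tau<t/M$ and $\tau>Mt$ contribute at most $CM^{-1}t^{-2}\Theta(t)$ to $\Psi(t)$. A large fixed $M$ thus gives $\mu([t/M,Mt])\ge c\Theta(t)$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:iter}]
Let $m=1+\lfloor k/3\rfloor$, and define $q$ by
\[
q(2\sin^2\phi)=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^6.
\]
This is a polynomial of degree at most $k$, with $q(0)=1$ and $|q(s)|\le C\min\{1,(k^2s)^{-3}\}$ on $[0,2]$. Polynomials with such decay are standard in iterative regularization \cite{hanke}. Direct multiplication gives
\[
\mathcal A^2-(1-\varepsilon)\mathcal A=\operatorname{diag}(\G\chi+\varepsilon,\ T+\varepsilon).
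\]
Hence $\|r^{2k}\|\le\|q(T+\varepsilon)\chi g\|$. The conjugate gradient method minimizes the $(T+\varepsilon)$-norm of $j-j^k$, and this norm dominates $\|\G(j-j^k)\|=\|\nabla(u-u^k)\|$. So the left-hand sides in \eqref{E:rates} are at most
\[
C\|g\|^2\int\min\{1,(k^2\tau)^{-6}\}\,\tau^{-i}\,d\mu(\tau),
\]
with $i=0$ and $i=1$, respectively. Theorem \ref{T:main}(i) gives \eqref{E:rates}.

For the converse, Markov's inequality gives $|q'|\le2\Lambda k^2$ on $[0,1]$. Thus $q\ge1/2$ on $[0,2t]$ for $t=c/(\Lambda k^2)$. The mean squares of the residual and of the error are
\[
\|g\|^2\int q(\tau+\varepsilon)^2\,d\mu\qquad\text{and}\qquad\|g\|^2\int q(\tau+\varepsilon)^2\frac{\tau}{(\tau+\varepsilon)^2}\,d\mu .
\]
For $\varepsilon\le t$, restrict both integrals to $[ct,t]$ and apply Theorem \ref{T:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:eff}]
By \eqref{E:schur}, $\int\sigma|\nabla u|^2=\|g\|^2+(Tj,j)+\varepsilon\|j\|^2$. Therefore
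\[
\sigma^*(\varepsilon)=1+\int\frac{d\mu}{\tau+\varepsilon}
=1+\int\Big(\frac1\tau-\frac\varepsilon{\tau^2}+\frac{\varepsilon^2}{\tau^3}\Big)d\mu-\varepsilon^3\int\frac{d\mu}{\tau^3(\tau+\varepsilon)}.
\]
By Theorem \ref{T:main}(i), $\int\tau^{-3}d\mu\le C$ in both dimensions. By both parts of that theorem, the last integral is comparable to the sum of $\Theta(\tau)\tau^{-3}(\tau+\varepsilon)^{-1}$ over dyadic $\tau\le1$. This sum is of order $\ell(\varepsilon)$ if $d=2$, and of order $\varepsilon^{-1}\ell(\varepsilon)^{-1}$ if $d=3$.
\end{proof}

\section{Conclusions}\label{S:concl}

For random packings satisfying \eqref{E:gibbs}, the preconditioner of \cite{gkk} needs no separation hypothesis to give iteration counts independent of the contrast and the sample size. Near contacts leave an algebraic spectral tail, whose order is the same at every activity. This tail also limits the high-contrast expansion of the effective conductivity to three terms.

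Our analysis concerns the undiscretized problem with exact Laplace solves, no volume source and one contrast parameter. Estimates uniform over finite element meshes, different contrasts in different particles, and a matching lower bound for the Lanczos method itself are not established here.

\section{Appendix: Estimates for a Single Cluster}

\subsection{Extensions and Currents}

For a neck $e=\{i,l\}$, let $x'$ be the coordinate in the bisecting hyperplane, with origin $m_e$. Let $p\in X$ have potentials $\lambda_i\in H^1(\D^i)$. Denote by $[\lambda](x')$ the difference of the values of $\lambda_l$ and $\lambda_i$ at the two facing boundary points over $x'$, and put
\[
Q_e(\lambda)=\int_{|x'|<1/8}\frac{[\lambda]^2}{\delta_e+|x'|^2}\,dx'.
\]
For every choice of the additive constants in the potentials,
\begin{equation}\label{E:ext}
(N_Kp,p)\le C\sum_i\|\lambda_i\|_{H^1(\D^i)}^2+C\sum_eQ_e(\lambda).
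\end{equation}
To prove this, extend each $\lambda_i$ boundedly to $H^1(\mathbb R^d)$ and take $v=\sum\phi_i\lambda_i$. Here $0\le\phi_i\le1$ is supported in $B(x_i,2)$, equals one on $\D^i$, and vanishes on the other particles. In the gap of $e$ over $|x'|<1/8$, only $\phi_i$ and $\phi_l=1-\phi_i$ are nonzero, and they are linear across the gap. Elsewhere the gradients of these functions are bounded. On a segment across the gap, of length $H\asymp\delta_e+|x'|^2$, we have $|\nabla\phi_i|\le C/H$ and
\[
|\lambda_l-\lambda_i|^2\le C[\lambda]^2+CH\int(|\nabla\lambda_i|^2+|\nabla\lambda_l|^2).
\]
Integration proves \eqref{E:ext}. The Cauchy--Schwarz inequality on the same segments gives, for a pair,
\begin{equation}\label{E:extlow}
(N_Kp,p)\ge c\min Q_e(\lambda),
\end{equation}
the minimum being over the additive constants.

Call $\varphi\in H^1(K^+)$ \emph{floating} if it is constant on each particle, harmonic outside the particles in the interior of $\{\zeta_K=1\}$, and has zero flux through each $\partial\D^i$. Let $j[\varphi]\in X$ have harmonic potentials with Neumann data $\partial_\nu\varphi$, taken from outside. Then $j_0=j[u|_{\varepsilon=0}]$ on $K$.

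Moreover, each $V_K^*F$ equals $j[\varphi]$ for a floating $\varphi$ with
\begin{equation}\label{E:dual}
\|\nabla\varphi\|_{K^+}\le Cn\|F\|.
\end{equation}
Indeed, let $\mathcal L(v)=(F,\nabla((\zeta_K-1)(v-\bar v)))_{K^+}$. Choose $\varphi$, constant on the particles, so that $(\nabla\varphi,\nabla v)_{K^+}=\mathcal L(v)$ for all $v\in H^1(K^+)$ constant on the particles. Then \eqref{E:dual} follows from \eqref{E:cut}. The functional $\mathcal L$ vanishes on functions supported in $\{\zeta_K=1\}$, so $\varphi$ is floating. Let $v$ be an extension of the potentials of $p$ with such a support. Testing with $U_Kp-v$ gives
\[
(F,V_Kp)=\mathcal L(U_Kp)=-(\nabla\varphi,\nabla v)=\sum_i\int_{\partial\D^i}v\,\partial_\nu\varphi=(j[\varphi],p).
\]

Now let $\varphi$ be floating and $A=\|\nabla\varphi\|_{K^+}$. Put $I_{il}=\kappa_e(\varphi_l-\varphi_i)$ and $\pi_e=|\partial_\nu\theta_e|/\kappa_e$. We claim that
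\begin{equation}\label{E:flux}
\partial_\nu\varphi=\sum_{e=\{i,l\}}I_{il}\,\pi_e+O(A)\ \text{ on }\partial\D^i,\qquad |I_{il}|\le CnA.
\end{equation}
The Poincar\'e inequality in $B(m_e,1/4)$ bounds $|\varphi_l-\varphi_i|$ and the $L^2$ norm of $\varphi-\varphi_i$ there by $CA$. The functions $(\varphi-\max\{\varphi_i,\varphi_l\})_+$ and $(\min\{\varphi_i,\varphi_l\}-\varphi)_+$ are subharmonic in $B(m_e,1/5)$. Hence
\[
\varphi-\tfrac12(\varphi_i+\varphi_l)-(\varphi_l-\varphi_i)\theta_e
\]
is $O(A)$ in $B(m_e,1/6)$. It is harmonic between the two particles and vanishes on both. A barrier for the exterior of one ball shows that its normal derivative is $O(A)$ in $B(m_e,1/8)$. Away from the necks, ordinary boundary regularity applies. This proves the first part of \eqref{E:flux}.

Since the flux is zero, it follows that $\sum_lI_{il}=O(A)$ for each $i$. Sum this over the particles with $\varphi_i\le s$. The inner currents cancel and the remaining ones are positive. Varying $s$ proves the second part.

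\subsection{Proof of Lemma \ref{L:upper}}

\noindent{\bf I. Three dimensions.} The trace maps $H^1(\D^i)$ into $L^4(\partial\D^i)$. The function $(\delta_e+|x'|^2)^{-1}$ has norm $O(\delta_e^{-1/2})$ in $L^2$ and $O(\delta_e^{-1/4})$ in $L^{4/3}$. With potentials of mean zero, \eqref{E:ext} and H\"older's inequality give $\|N_K\|\le C\delta^{-1/2}$. By duality, \eqref{E:flux} and \eqref{E:theta},
\begin{equation}\label{E:j3}
\|j[\varphi]\|^2\le C\sum_i\|\partial_\nu\varphi\|^2_{L^{4/3}(\partial\D^i)}\le Cn^3A^2\delta^{-1/2}\ell(\delta)^{-2}.
\end{equation}
Together with \eqref{E:dual}, this bounds $\|V_K\|$.

\medskip
\noindent{\bf II. Two dimensions.} Let $\lambda$ be a potential of mean zero on one disk. Let $\lambda^{(r)}$ be its mean over the arc $|x'|<r$ at a neck $e$. The scaled trace inequality gives
\[
\int_{|x'|<r}|\lambda-\lambda^{(r)}|^2\le Cr\|\nabla\lambda\|^2,\qquad\text{hence}\qquad|\lambda^{(r)}-\lambda^{(2r)}|\le C\|\nabla\lambda\|.
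\]
With $a=\sqrt{\delta_e}$, summation over dyadic $r\ge a$ yields
\[
\int\frac{|\lambda-\lambda^{(a)}|^2}{a^2+|x'|^2}\,dx'\le\frac Ca\|\nabla\lambda\|^2,\qquad|\lambda^{(a)}|^2\le C\ell(\delta_e)\|\nabla\lambda\|^2 .
\]
Add a constant on one disk so that the two means $\lambda^{(a)}$ agree at the narrowest neck. Then \eqref{E:ext} gives $\|N_K\|\le C\delta^{-1/2}+C\delta'^{-1/2}\ell(\delta)$. This is the first bound, because
\begin{equation}\label{E:mono}
\delta'^{-1/2}\ell(\delta)^b\le C\delta^{-1/2}\ell(\delta')^b,\qquad b=1,2.
\end{equation}

On $\partial\D^i$, the potential of $j[\varphi]$ is $\lambda_i(x)=-\pi^{-1}\int\ln|x-y|\,\partial_\nu\varphi(y)\,dy$. By \eqref{E:theta}, $\pi_e\le Ca/(a^2+|y-m_e|^2)$. So \eqref{E:flux} gives $|\lambda_i|\le CnA\,\ell(\delta)$ and, near the neck $e$,
\[
|\lambda_i(x')-\lambda_i(0)|\le CnA\ln(2+|x'|/a).
\]
The first inequality implies $\|j[\varphi]\|^2=\sum_i\int\lambda_i\partial_\nu\varphi\le Cn^3A^2\ell(\delta)$. Next add a constant on one disk so that $[\lambda](0)=0$ at the narrowest neck. Both inequalities and \eqref{E:ext} give
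\[
(N_Kj[\varphi],j[\varphi])\le Cn^3A^2\big(\delta^{-1/2}+\delta'^{-1/2}\ell(\delta)^2\big).
\]
Now \eqref{E:dual} and \eqref{E:mono} give the remaining two bounds. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:pair}}

Write $I=I_K$, which we may assume nonzero. Let $j$ be the restriction of $j_0$ to the pair, and put $M_b=(N_K^bj,j)$. We must bound $M_4$ from below. Formula \eqref{E:flux} holds with $A\le|I|/\eta$. Constants may now depend on $\eta$, and $\delta$ is small.

\medskip
\noindent{\bf I. Three dimensions.} Put $a=\sqrt\delta$. On the sphere, the Neumann function of the ball is $(2\pi|x-y|)^{-1}+O(1+|\ln|x-y||)$. After adding a constant, it is comparable to $|x-y|^{-1}$. By \eqref{E:flux}, the potentials of $j$ can be chosen so that
\[
-\frac{[\lambda](x')}{I}=h(x')+O(1),\qquad h(x')\asymp\int_{\partial\D^i}\frac{\pi_e(y)}{|x-y|}\,dy .
\]
By \eqref{E:theta}, $h\ge c/(a\kappa_e)$ for $|x'|\le a$, whereas $h\le C\ln B/(Ba\kappa_e)$ for $Ba\le|x'|\le2Ba$. Fix $B$ large. Both regions have measure at least $c$ with respect to $dx'/(\delta+|x'|^2)$. So \eqref{E:extlow} gives $M_1\ge cI^2/(a\kappa_e)^2$. By \eqref{E:j3}, $M_0\le CI^2/(a\kappa_e^2)$. H\"older's inequality yields
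\[
M_4\ge M_1^4/M_0^3\ge cI^2a^{-5}\kappa_e^{-2}\ge cI^2\delta^{-4}\Theta(\sqrt\delta).
\]

\noindent{\bf II. Two dimensions.} Place the centers at $\pm(1+\delta/2)\in\mathbb C$. The points $\pm a$, with $a=(\delta+\delta^2/4)^{1/2}$, are inverse to each other in both circles. Thus $\theta_e$ is a multiple of $\ln|(x+a)/(x-a)|$, and on the left circle
\[
2\pi\,\pi_e=1-2\,\partial_\nu\ln|x-a| .
\]
Let $p_s\in X$ have the potential $\ln|x-s|$ in the left disk and $-\ln|x+s|$ in the right disk. By \eqref{E:flux}, $j=-(I/\pi)p_a+j_1$, where $j_1$ has Neumann data $O(|I|)$. The potentials of $j_1$ have $C^{3/4}$ norm $O(|I|)$. So $\|j_1\|^2\le(N_Kj_1,j_1)\le CI^2$ by \eqref{E:ext}.

For $a\le s\le1/100$, the jump of the potential of $p_s$ satisfies
\[
\big|[\lambda](x')-[\lambda](0)\big|\asymp\ln(1+|x'|^2/s^2).
\]
Hence \eqref{E:ext} gives $(N_Kp_s,p_s)\le C/s$, and \eqref{E:extlow} gives $(N_Kp_a,p_a)\ge c/a$. In particular, $M_1\asymp I^2/a$.

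Put $p=j+(I/\pi)p_{Ba}$. For a large fixed $B$, the Cauchy--Schwarz inequality for the form $N_K$ gives $(N_Kj,p)\ge M_1/2$. Scaling in the half-planes that contain the disks gives $\|p_a-p_{Ba}\|\le C$, so $\|p\|\le C|I|$. Therefore $M_2\ge cI^2/a^2$, and H\"older's inequality yields
\[
M_4\ge M_2^3/M_1^2\ge cI^2a^{-4}\ge cI^2\delta^{-4}\Theta(\sqrt\delta).
\]
\hfill$\Box$

\end{document}
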